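# Riemannian Optimistic Learning with Constant Regret in General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning and general-sum games with geodesically convex losses. First, we propose two optimistic algorithms whose regret and total squared movement are both controlled by the gradient variation. One observes the loss functions and works on every complete Riemannian manifold, with no dependence on curvature. The other observes one gradient per round and works on Hadamard manifolds. For smooth losses on symmetric Hadamard manifolds, we show that the slack in the convexity inequality pays for its geometric distortion. On hyperbolic space this removes curvature from the regret altogether. Next, we apply both algorithms to general-sum games with any number of players. Each player's regret is bounded independently of the horizon, so the empirical play approaches the set of coarse correlated equilibria at rate $O(1/T)$. This bound is curvature-free on every complete manifold under full information, and on hyperbolic spaces under gradient feedback. All results enforce the constraints exactly.

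## 1 Introduction

In Riemannian online convex optimization, a learner chooses points $x_0,\dots,x_T$ in a geodesically convex (g-convex) set $\mathcal K$ of diameter at most $D$. In round $t$ it pays $f_t(x_t)$, where $f_t$ is g-convex and $G$-Lipschitz. Its dynamic regret against comparators $u_t\in\mathcal K$ is
$$\mathrm{Reg}_D=\sum_{t=0}^T\big(f_t(x_t)-f_t(u_t)\big).$$
The static regret $\mathrm{Reg}_S$ is the maximum over constant comparators. The regularity of the problem is measured by the *path-length* and the *gradient variation*,
$$P_T=\sum_{t=1}^T d(u_{t-1},u_t),\qquad V_T=\sum_{t=1}^T v_t^2,\qquad v_t=\sup_{\mathcal K}|\nabla f_t-\nabla f_{t-1}|.$$

Wang et al. [1] introduced R-OOGD, an optimistic method that uses one gradient per round, and applied it to two-player zero-sum games. Their regret bound is the Euclidean one multiplied by $\zeta/\sqrt\sigma$. Here $\zeta$ grows like $D\sqrt{|\kappa|}$ for a lower curvature bound $\kappa$, and $\sigma$ degenerates under positive curvature. Their online analysis also assumes that the iterates remain feasible.

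This leaves two questions. Is the curvature penalty inherent in optimistic learning? And what can optimism achieve on manifolds when the game is not zero-sum? The usual argument cancels one player's gradient variation against the movement of the others. It controls the *sum* of the regrets, whereas general-sum games require a bound on *each* regret.

**Contribution.** We design learners with a separate bound on their *movement*
$$M_T=\Big(\sum_{t=1}^T d^2(x_{t-1},x_t)\Big)^{1/2}.$$

- We propose the Riemannian Anchored Optimistic Flow (R-AOF). On every complete manifold it has regret $O(GD+D^2/\eta+\eta V_T)$ and movement $O(D+\eta\sqrt{V_T})$. A variant attains the Euclidean dynamic regret bound.
- We propose the Riemannian Anchored Optimistic Gradient method (R-AOG), which uses one gradient per round. On Hadamard manifolds its curvature factor is $\sqrt\zeta$. On symmetric Hadamard manifolds, including positive definite matrices, the coefficient of $D\sqrt{V_T}$ is an absolute constant.
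- We prove that both methods give every player constant regret in general-sum g-convex games. No monotonicity or potential structure is assumed.

| Method | Feedback | Manifold | Static regret | Regret in general-sum self-play |
|---|---|---|---|---|
| R-OOGD [1] | gradient | bounded curvature | $\frac{\zeta}{\sqrt\sigma}D\sqrt{V_T}+\frac\zeta\sigma LD^2$ | not studied |
| RIOD [2] | function | Hadamard | $D\sqrt{V_T}$ | not studied |
| R-AOF | function | any complete | $D\sqrt{V_T}$ | $LD^2$ |
| R-AOG | gradient | Hadamard | $\sqrt\zeta(D\sqrt{V_T}+LD^2)$ | $\sqrt\zeta LD^2$ |
| R-AOG | gradient | symmetric Hadamard | $D\sqrt{V_T}+\Lambda D^2$ | $\Lambda D^2$ |
| R-AOG | gradient | hyperbolic | $D\sqrt{V_T}+LD^2$ | $LD^2$ |

*Table 1. Absolute constants and first-round terms are omitted. $L$ is the smoothness constant and $\Lambda=L+G\sqrt{|\kappa|}$.*

## 2 Related Work

### 2.1 Online Convex Optimization

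**Euclidean OCO.** Gradient-variation bounds and optimistic updates go back to [3, 4]. The meta-expert construction that we use for dynamic regret follows [5].

**Riemannian OCO.** Hu et al. [6] obtained curvature-dependent gradient-variation bounds with two gradients per round and improper play. Roux et al. [2] removed the curvature dependence and enforced constraints on Hadamard manifolds, using proximal steps on whole loss functions. Sahinoglu and Shahrampour [7] obtained curvature-free regret for the smaller class of horospherically convex losses.

For nonsmooth losses, curvature is a real obstruction to gradient feedback. Criscitiello [8] proved an $\Omega(\zeta/\epsilon^2)$ query lower bound on hyperbolic space.

### 2.2 Optimistic Algorithms in Games

**Euclidean games.** Syrgkanis et al. [9] proved $O(T^{1/4})$ individual regret. Farina et al. [10] proved $O(\log T)$ for convex games, with a dimension-dependent constant. Constant regret has recently been obtained for finite games [11, 12, 13].

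**Riemannian games.** Existing rates concern zero-sum or monotone problems [1, 2, 14, 15, 16]. Among these, Cai et al. [15] gave a curvature-independent rate under strong monotonicity. We know of no earlier horizon-independent regret bound for general-sum g-convex games.

**Borrowed ideas.** A long prediction step paired with a short update appears in [17]. Slowing a learner that is doing well is the principle of cautious optimism [18]. Our residual correction is in the spirit of [14, 19]. The flow properties in Lemma 1 belong to the standard theory of evolution variational inequalities [20, 21]. Lemma 2 is related to the self-concordance of squared distance [22].

## 3 Preliminaries

**Riemannian geometry.** Manifolds are smooth, finite-dimensional and complete. We write $\log_x=\exp_x^{-1}$ and $\psi_u=\frac12d^2(\cdot,u)$. Parallel transport along the geodesic from $x$ to $y$ is $\Gamma_x^y$.

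A *Hadamard manifold* is simply connected and has nonpositive curvature. It is *symmetric* if each reflection $s_z:\exp_z v\mapsto\exp_z(-v)$ is an isometry. On a Hadamard manifold, $\nabla\psi_u(x)=-\log_xu$, and the following facts hold [23, 24].

- **(H1)** $\mathrm{Hess}\,\psi_u\succeq I$, and $2\langle\log_xy,\log_xz\rangle\ge d^2(x,y)+d^2(x,z)-d^2(y,z)$.
- **(H2)** $d^2(a,x')+d^2(a',x)\le d^2(a,x)+d^2(a',x')+2d(a,a')d(x,x')$.
- **(H3)** The projection $\Pi$ onto a closed g-convex set is nonexpansive. If $p=\Pi y$, then $\langle\log_py,\log_pz\rangle\le0$ for every $z$ in the set.
- **(H4)** Suppose the curvature is at least $\kappa$ and $d(x,u)\le D$. Put $\zeta=D\sqrt{|\kappa|}\coth(D\sqrt{|\kappa|})$, with $\zeta=1$ if $\kappa=0$. Then $\mathrm{Hess}\,\psi_u(x)\preceq\zeta I$, and for every $v$,
$$\psi_u(\exp_xv)\le\psi_u(x)+\langle\nabla\psi_u(x),v\rangle+\tfrac\zeta2|v|^2 .$$

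**Function classes.** A set is g-convex if any two of its points are joined by some minimizing geodesic inside it. A function on the set is g-convex if it is convex along all such geodesics. It is $L$-smooth if $|\nabla f(y)-\Gamma_x^y\nabla f(x)|\le Ld(x,y)$.

## 4 Riemannian Online Optimization with Bounded Movement

Both algorithms keep an *anchor* $a_t$. They play a full optimistic step away from it, but update it by only a fraction $\alpha_t$ of a step. The descent earned by the full step pays for decreasing $\alpha_t$.

**Assumption 1.** $\mathcal K$ is a compact g-convex subset of a complete manifold, with diameter at most $D$. Each $f_t$ is g-convex and $G$-Lipschitz on $\mathcal K$.

### 4.1 Riemannian Anchored Optimistic Methods

Proximal analyses rely on convexity of squared distance, which can fail under positive curvature. Gradient flows do not need it.

**Lemma 1.** *Let $f$ satisfy Assumption 1 and let $a\in\mathcal K$. There is a unique Lipschitz curve $y_s=\Phi_s^f(a)$ in $\mathcal K$ with $y_0=a$ and*
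$$\psi_u(y_t)-\psi_u(y_s)\le\int_s^t\big(f(u)-f(y_\tau)\big)d\tau\qquad(0\le s\le t,\ u\in\mathcal K).\tag{1}$$
*It has the following properties.*

1. *If $f-h$ is $v$-Lipschitz, then $d(\Phi_s^f(a),\Phi_s^h(b))\le d(a,b)+sv$.*
2. *Its speed has a nonincreasing right-continuous version $\omega$, and*
$$\int_s^t\omega^2\le f(y_s)-f(y_t),\qquad f(y_s)-f(u)\le\omega(s)\,d(y_s,u).$$

**Algorithm 1 (R-AOF).** Fix $\eta>0$. Play $x_0=a_1\in\mathcal K$ and observe $f_0$. For $t\ge1$:

1. Play $x_t=\Phi_\eta^{f_{t-1}}(a_t)$ and observe $f_t$.
2. Set $W_t=f_{t-1}(a_t)-f_{t-1}(x_t)$ and $\alpha_t^{-1}=1+\frac{\eta}{D^2}\sum_{s=1}^tW_s$.
3. Update $a_{t+1}=\Phi^{f_t}_{\alpha_t\eta}(a_t)$.

The second method runs on a Hadamard manifold and sees only $g_t=\nabla f_t(x_t)$, with $|g_t|\le G$. Like R-OOGD, it predicts by transporting the previous gradient.

**Algorithm 2 (R-AOG).** Fix $\eta>0$. Play $x_0=a_1\in\mathcal K$ and observe $g_0$. For $t\ge1$:

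1. Play any $x_t\in\mathcal K$ satisfying
$$\big\langle\eta\Gamma_{x_{t-1}}^{x_t}g_{t-1}-\log_{x_t}a_t,\ \log_{x_t}z\big\rangle\ge0\quad\text{for all }z\in\mathcal K.\tag{2}$$
2. Observe $g_t$. Set $r_t=\log_{x_t}a_t$ and $e_t=\eta(g_t-\Gamma_{x_{t-1}}^{x_t}g_{t-1})$.
3. Set $\alpha_t^{-1}=1+\frac1{2D^2}\sum_{s=1}^t|r_s|^2$.
4. Update
$$b_t=\exp_{x_t}\big((1-\alpha_t)r_t\big),\quad y_t=\exp_{b_t}\big(-\alpha_t\Gamma_{x_t}^{b_t}e_t\big),\quad a_{t+1}=\Pi_{\mathcal K}y_t .$$

Condition (2) needs no further access to the losses. In Euclidean space it reads $x_t=\Pi_{\mathcal K}(a_t-\eta g_{t-1})$.

A solution always exists. Write (2) as $\langle F(x),\log_xz\rangle\ge0$. By Brouwer's theorem on a ball containing $\mathcal K$, the map $x\mapsto\Pi_{\mathcal K}\exp_x(-F(x))$ has a fixed point. By (H3), that point solves (2).

### 4.2 Regret Analysis

#### 4.2.1 Regret for R-AOF

The next two theorems do not require differentiability. In them, $v_t$ may be any Lipschitz constant of $f_t-f_{t-1}$ on $\mathcal K$.

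**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $\eta>0$,*
$$\mathrm{Reg}_S\le2GD+\frac{4D^2}\eta+14\eta V_T,\qquad M_T\le2D+3\eta\sqrt{V_T}.$$

**Theorem 2.** *Under Assumption 1, Algorithm 1 with $\alpha_t$ replaced by $1$ satisfies*
$$\mathrm{Reg}_D\le GD+\frac{D^2+2DP_T}{2\eta}+\eta V_T .$$
*Given $V\ge V_T$ with $V>0$, a combination of $J=1+\lceil\frac12\log_2(1+2T)\rceil$ copies satisfies, for all comparator sequences simultaneously,*
$$\mathrm{Reg}_D\le GD+3\sqrt{V(D^2+2DP_T)}+D\sqrt{V\ln J}.$$

Appendix B contains the proofs. With full information, the curvature bounds, the restriction on the diameter and the feasibility assumption of [1] can all be dropped. So can the Hadamard assumption of [2].

#### 4.2.2 Regret for R-AOG

**Assumption 2.** The manifold is Hadamard with curvature at least $\kappa$. The losses are differentiable, with $|\nabla f_t|\le G$ on $\mathcal K$.

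We state the bounds in terms of the observed variation
$$\widehat V_T=\sum_{t=1}^T|g_t-\Gamma_{x_{t-1}}^{x_t}g_{t-1}|^2 .$$

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 satisfies, for every $\eta>0$,*
$$\mathrm{Reg}_S\le GD+\frac{D^2}{2\eta}+\frac{\zeta\eta}2\widehat V_T,\qquad M_T\le2D+2\eta\sqrt{\widehat V_T}.$$

The movement bound is already curvature-free. On symmetric spaces, $\zeta$ can also be removed from the regret.

**Assumption 3.** The manifold is also symmetric, and $\kappa<0$. Let $\mathcal K^+$ be the $2/\sqrt{|\kappa|}$-neighborhood of $\mathcal K$. On $\mathcal K^+$, each $f_t$ is $C^2$, with $|\nabla f_t|\le G$ and $0\preceq\mathrm{Hess}f_t\preceq LI$. Put $\Lambda=L+G\sqrt{|\kappa|}$.

**Theorem 4.** *There are absolute constants $c\in(0,\frac1{10}]$ and $C$ with the following property. Under Assumptions 1–3, Algorithm 2 with $\eta\le c/\Lambda$ satisfies*
$$\mathrm{Reg}_S\le GD+\frac{D^2}{2\eta}+C\eta\widehat V_T .$$
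*On hyperbolic space of curvature $\kappa$ and dimension at least two, $G$ can always be chosen so that $\Lambda\le7L$.*

The proof keeps the term
$$S_t=f_t(u)-f_t(x_t)-\langle g_t,\log_{x_t}u\rangle\ge0,\tag{3}$$
which regret analyses normally discard. We show that a gradient component in a direction where $\psi_u$ is strongly curved forces $S_t$ to be large. This slack then covers the distortion caused by that component. Theorems 3 and 4 are proved in Appendices C and D.

**Corollary 1.** *Suppose that the losses are $L$-smooth and $V\ge V_T$ is given. With a suitable $\eta$, the regret is*

- *$O\big(GD+\sqrt\zeta(D\sqrt V+LD^2)\big)$ in the setting of Theorem 3;*
- *$O\big(GD+D\sqrt V+\Lambda D^2\big)$ in the setting of Theorem 4.*

*Proof.* Smoothness gives $\widehat V_T^{1/2}\le V_T^{1/2}+LM_T$. For $\eta\le1/(4L)$, the movement bound then gives $\widehat V_T^{1/2}\le2V^{1/2}+4LD$. Take $\eta=\zeta^{-1/2}\min\{1/(4L),D/\sqrt V\}$ in the first case and $\eta=\min\{c/\Lambda,D/\sqrt V\}$ in the second. ∎

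## 5 Application: Learning in Riemannian General-Sum Games

### 5.1 Formulation of Riemannian General-Sum Games

Player $i\in\{1,\dots,n\}$ chooses $x^i\in\mathcal K_i$ and pays $f^i(x^i,x^{-i})$. In round $t$ it faces the online loss $f^i(\cdot,x_t^{-i})$, and we write $\mathrm{Reg}^i$ for its static regret. The dynamics are *uncoupled*: each player uses only feedback about its own loss.

**Assumption 4.** Each $\mathcal K_i$ and each $f^i(\cdot,x^{-i})$ satisfy Assumption 1. Numbers $L_{ij}\ge0$ and $L>0$ are given with $\sum_jL_{ij}\le L$ for every $i$.

We use one of two smoothness conditions, according to the feedback:
$$\mathrm{Lip}\big(f^i(\cdot,x^{-i})-f^i(\cdot,z^{-i})\big)\le\sum_{j\ne i}L_{ij}\,d(x^j,z^j),\tag{4}$$
$$\big|\nabla_if^i(z)-\Gamma_{x^i}^{z^i}\nabla_if^i(x)\big|\le\sum_jL_{ij}\,d(x^j,z^j).\tag{5}$$
Condition (4) follows from (5), and it allows a loss to be nonsmooth in the player's own action.

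A distribution $\mu$ over action profiles is an $\epsilon$-*coarse correlated equilibrium* (CCE) if
$$\mathbb E_\mu f^i(x)\le\mathbb E_\mu f^i(u,x^{-i})+\epsilon\qquad\text{for all }i\text{ and }u\in\mathcal K_i .$$

### 5.2 Individual Regret Analysis

**Theorem 5.** *Suppose that Assumption 4 holds. The following bounds hold for every player $i$ and every horizon $T$.*

1. ***Arbitrary complete manifolds.*** *If (4) holds and all players run Algorithm 1 with $\eta=1/(6L)$, then*
$$\mathrm{Reg}^i\le2GD+62LD^2 .$$
2. ***Hadamard manifolds.*** *If (5) and Assumption 2 hold and all players run Algorithm 2 with $\eta=1/(4L\sqrt\zeta)$, then*
$$\mathrm{Reg}^i\le GD+4\sqrt\zeta\,LD^2 .$$
3. ***Symmetric Hadamard manifolds.*** *If each $f^i(\cdot,x^{-i})$ also satisfies Assumption 3 and the players instead use $\eta=c/\Lambda$, then*
$$\mathrm{Reg}^i\le GD+C'\Lambda D^2$$
*for an absolute constant $C'$. On hyperbolic spaces of curvature $\kappa$, this gives $GD+7C'LD^2$.*

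*Proof.* Let $M$ be the largest movement of any player up to time $T$.

For part 1, condition (4) and Minkowski's inequality show that every player has $V_T^{1/2}\le LM$. Theorem 1 gives $M\le2D+3\eta LM=2D+M/2$. Hence $M\le4D$ and $V_T\le16L^2D^2$. The regret is therefore at most $2GD+(24+\frac{112}3)LD^2$.

For parts 2 and 3, condition (5) gives $\widehat V_T^{1/2}\le LM$. Since $\eta\le1/(4L)$, Theorem 3 gives $M\le2D+M/2$. Hence $\widehat V_T\le16L^2D^2$. Substitute this into Theorems 3 and 4. ∎

The bounds do not depend on dimension, and they depend on the number of players only through $L$.

### 5.3 Average-Iterate Analysis

**Corollary 2.** *Let $R$ be the applicable bound in Theorem 5. The uniform distribution on $x_0,\dots,x_T$ is an $R/(T+1)$-CCE. In a two-player zero-sum game, the running geodesic averages have duality gap at most $2R/(T+1)$.*

*Proof.* The first claim restates the regret bounds. For the second, let $\bar x_t^i$ lie at fraction $1/(t+1)$ of a minimizing geodesic in $\mathcal K_i$ from $\bar x^i_{t-1}$ to $x^i_t$. By induction, $h(\bar x_T^i)\le\frac1{T+1}\sum_th(x_t^i)$ for every g-convex $h$. The duality gap is thus at most $(\mathrm{Reg}^1+\mathrm{Reg}^2)/(T+1)$. ∎

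A player can also guard against arbitrary opponents by the usual doubling rule. In epoch $k=0,1,\dots$ it uses step size $2^{-k}\eta$, and it restarts once the variation in that epoch exceeds $4^k\cdot16L^2D^2$. No restart occurs in self-play. Against any opponents, epoch $k$ costs $O(2^k)$ and $4^k=O(T)$, so the regret is $O(\sqrt T)$.

## 6 Conclusion

We have shown that uncoupled learning attains constant individual regret in general-sum g-convex games on every complete manifold, with no curvature dependence. On hyperbolic space, one gradient per round suffices both for this guarantee and for the Euclidean gradient-variation bound.

Our bounds concern regret and feedback. We have not bounded the arithmetic cost of computing the flows or of solving (2). As usual, the smoothness constant of a particular loss may itself depend on the geometry. Under gradient feedback, we do not know whether the factor $\sqrt\zeta$ is necessary on general Hadamard manifolds, or whether the term $G\sqrt{|\kappa|}D^2$ is necessary in higher rank.

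## Appendix A. Technical Lemmas

We use two elementary facts. If $1=B_0\le B_1\le\cdots$ and $a_t,u\in\mathcal K$, then
$$\sum_{t=1}^T\frac{B_t-B_{t-1}}{B_t^2}\le1,\qquad\sum_{t=1}^TB_t\big(\psi_u(a_t)-\psi_u(a_{t+1})\big)\le\frac{B_TD^2}2.\tag{6}$$
For the first, bound each term by $1/B_{t-1}-1/B_t$. For the second, sum by parts.

**Proof of Lemma 1.** *Existence.* By compactness, there is $\rho>0$ such that each ball $B(u,\rho)$ with $u\in\mathcal K$ is strongly convex and $\psi_u$ is smooth and convex on it. For small $\epsilon>0$, set $z_0=a$ and choose
$$z_{k+1}\in\arg\min_{\mathcal K}\{f+\psi_{z_k}/\epsilon\}.$$
Then $d(z_k,z_{k+1})\le2G\epsilon$. If both points lie in $B(u,\rho)$, then
$$\psi_u(z_{k+1})-\psi_u(z_k)\le\langle\log_{z_{k+1}}z_k,\log_{z_{k+1}}u\rangle\le\epsilon\big(f(u)-f(z_{k+1})\big).$$
The first inequality is convexity of $\psi_u$. The second is optimality of $z_{k+1}$ in the direction of $u$.

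By Arzelà–Ascoli, a subsequence of the geodesic interpolants converges to a Lipschitz curve $y$. This curve satisfies (1) on every interval during which it stays in $B(u,\rho)$.

Now fix $t$ and any $u\ne y_t$. Choose $u'$ on a minimizing geodesic in $\mathcal K$ from $y_t$ to $u$, with $0<d(y_t,u')<\rho$. The inequality $d(y_s,u)\le d(y_s,u')+d(u',u)$ is an equality at $s=t$. The upper right derivatives therefore satisfy
$$\frac{d^+}{dt}d(y_t,u)\le\frac{d^+}{dt}d(y_t,u')\le\frac{f(u')-f(y_t)}{d(y_t,u')}\le\frac{f(u)-f(y_t)}{d(y_t,u)} .$$
Thus $\frac{d^+}{dt}\psi_u(y_t)\le f(u)-f(y_t)$. This also holds when $y_t=u$. Integration gives (1).

*Property 1.* Let $y'$ be a flow of $h$. Advance $y'$ and then $y$ by time $\epsilon$, applying (1) each time. The quantity $\frac12d^2(y_t,y'_t)$ increases by at most
$$\epsilon\big[(f-h)(y'_t)-(f-h)(y_t)\big]+O(\epsilon^2)\le\epsilon v\,d(y_t,y'_t)+O(\epsilon^2).$$
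This proves property 1. Uniqueness and the semigroup property follow.

*Property 2.* By property 1, $d(y_t,y_{t+\epsilon})$ is nonincreasing in $t$, so the speed is nonincreasing. Apply (1) on $[s,s+\epsilon]$ with $u=y_s$ and divide by $\epsilon^2/2$. In the limit, $\omega(s)^2\le-(f\circ y)'(s)$ for almost every $s$. Finally, combine (1) with
$$\psi_u(y_s)-\psi_u(y_{s+\epsilon})\le\epsilon\,\omega(s)\,d(y_s,u)$$
and let $\epsilon\to0$. ∎

## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Put
$$\delta_t=d(a_t,a_{t+1}),\quad\rho_t=d(x_t,x_{t+1}),\quad w_t=\sqrt{\eta W_t},\quad\nu=\eta\sqrt{V_T}.$$
Let $\|\cdot\|_2$ be the Euclidean norm over $t=1,\dots,T$.

Lemma 1 gives $\rho_t\le\delta_t+\eta v_t$. With Cauchy–Schwarz, it also gives $d(a_t,x_t)\le w_t$. The speed of the flow on arrival at $x_t$ is at most $w_t/\eta$. Consequently,
$$f_t(x_t)-f_t(x_{t+1})\le(v_t+w_t/\eta)\rho_t.\tag{7}$$

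*Movement.* We have $f_t(a_t)-f_t(x_t)\le W_t+v_tw_t$ and $f_t(x_{t+1})-f_t(a_{t+1})=-W_{t+1}$. Lemma 1 and (7) then give
$$\delta_t^2\le\alpha_t\eta\big(f_t(a_t)-f_t(a_{t+1})\big)\le\alpha_t\eta(W_t-W_{t+1})+\alpha_tw_t\,\eta v_t+(\eta v_t+\alpha_tw_t)\rho_t .$$
Since $\alpha_t$ is nonincreasing and $W_t\ge0$, the first terms sum to at most $\alpha_1\eta W_1\le D^2$. By (6) with $B_t=1/\alpha_t$, we have $\|\alpha w\|_2\le D$. Therefore
$$\|\delta\|_2^2\le D^2+D\nu+(D+\nu)(\|\delta\|_2+\nu)=(D+\nu)^2+(D+\nu)\|\delta\|_2 .$$
It follows that $\|\delta\|_2\le1.62(D+\nu)$ and $\|\rho\|_2\le1.62D+2.62\nu$. Hence
$$M_T\le(D^2+\|\rho\|_2^2)^{1/2}\le2D+3\nu .$$

*Regret.* By (7) and Young's inequality,
$$f_t(x_t)-f_t(a_{t+1})\le v_t\rho_t+\frac{\rho_t^2}{2\eta}+\frac{W_t}2-W_{t+1}.$$
The function $f_t$ decreases along its own flow. So (1) and (6) give
$$\sum_{t=1}^T\big(f_t(a_{t+1})-f_t(u)\big)\le\sum_{t=1}^T\frac{\psi_u(a_t)-\psi_u(a_{t+1})}{\alpha_t\eta}\le\frac{D^2}{2\eta}+\frac12\sum_{t=1}^TW_t .$$
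Add these bounds. The terms $W_t$ telescope to at most $W_1\le GD$, and round $0$ costs at most $GD$. Thus
$$\mathrm{Reg}_S\le2GD+\frac{D^2+(\nu+\|\rho\|_2)^2}{2\eta}\le2GD+\frac{4D^2+14\nu^2}\eta .\qquad∎$$

**Proof of Theorem 2.** Fix $t\ge1$. Let $y_s$ and $p_s$ be the flows from $a_t$ of $f_{t-1}$ and $f_t$, and let $\omega$ be the speed of $y$. Then $x_t=y_\eta$ and $d(y_s,p_s)\le sv_t$. By Lemma 1,
$$\begin{aligned}f_t(x_t)-f_t(p_s)&\le v_t\,d(x_t,p_s)+\big[f_{t-1}(x_t)-f_{t-1}(y_s)\big]+\big[f_{t-1}(y_s)-f_{t-1}(p_s)\big]\\&\le v_t\Big(\int_s^\eta\omega+sv_t\Big)-\int_s^\eta\omega^2+sv_t\omega(s).\end{aligned}$$
The integral of the last line over $[0,\eta]$ is
$$\int_0^\eta s\,(2v_t\omega-\omega^2+v_t^2)\,ds\le\eta^2v_t^2 .$$
Combining this with (1) for $p$ gives
$$\eta\big(f_t(x_t)-f_t(u_t)\big)\le\psi_{u_t}(a_t)-\psi_{u_t}(a_{t+1})+\eta^2v_t^2 .$$
Sum over $t$ and use $|\psi_u(a)-\psi_{u'}(a)|\le D\,d(u,u')$. This proves the first bound.

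For the second, run copies with $\eta_j=2^jD/\sqrt{2V}$ for $0\le j<J$, and call their points $x_{t,j}$. Since $P_T\le DT$, some $\eta_j$ lies in $[\eta^*/2,\eta^*]$, where $\eta^*=\sqrt{(D^2+2DP_T)/(2V)}$. Over rounds $t\ge1$, that copy has regret at most $3\sqrt{V(D^2+2DP_T)}$.

Put $\ell_{t,j}=f_t(x_{t,j})$, $m_{t,j}=f_{t-1}(x_{t,j})$ and $Z_t=\sum_{s=1}^t\ell_s$. Choose weights $\pi_t\propto e^{-\beta(Z_{t-1}+m_t)}$. Successive geodesic averaging produces a point $x_t$ with $f_t(x_t)\le\langle\pi_t,\ell_t\rangle$, without knowledge of $f_t$.

The coordinates of $\ell_t-m_t$ differ by at most $Dv_t$. For the concave function $\phi(Z)=-\beta^{-1}\ln\sum_je^{-\beta Z_j}$, Hoeffding's lemma and concavity give
$$\phi(Z_t)\ge\phi(Z_{t-1}+m_t)+\langle\pi_t,\ell_t-m_t\rangle-\frac{\beta D^2v_t^2}8\ge\phi(Z_{t-1})+\langle\pi_t,\ell_t\rangle-\frac{\beta D^2v_t^2}8 .$$
The regret to any copy is therefore at most $\ln J/\beta+\beta D^2V/8$. Optimizing $\beta$ completes the proof. ∎

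## Appendix C. Proof of Theorem 3

*Movement.* Put $\xi=\log_{x_t}x_{t+1}$. Test (2) in round $t$ with $z=x_{t+1}$, and in round $t+1$ with $z=x_t$. Since $\log_{x_{t+1}}x_t=-\Gamma_{x_t}^{x_{t+1}}\xi$, the sum of the two inequalities is
$$\langle r_t,\xi\rangle+\langle r_{t+1},\log_{x_{t+1}}x_t\rangle\le-\langle e_t,\xi\rangle .$$
By (H1) and (H2), the left side is at least $|\xi|^2-|\xi|\,d(a_t,a_{t+1})$. With (H3), this gives
$$d(x_t,x_{t+1})\le d(a_t,a_{t+1})+|e_t|\le\alpha_t|r_t|+2|e_t| .$$
By (6), $\sum_t\alpha_t^2|r_t|^2\le2D^2$. Including $d(x_0,x_1)\le D$, we obtain $M_T\le\sqrt3D+2\eta\widehat V_T^{1/2}$.

*Regret.* Fix $u\in\mathcal K$ and write $\psi=\psi_u$. Define
$$\|v\|_x^2=\mathrm{Hess}\,\psi(x)[v,v],\qquad\mathcal B(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),\log_xy\rangle .$$
Fix $t\ge1$, drop this index, and write $a^+=a_{t+1}$. By (3), and by (2) with $z=u$,
$$\eta\big(f(x)-f(u)+S\big)=\eta\langle g,\nabla\psi(x)\rangle\le\langle r+e,\nabla\psi(x)\rangle .$$

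Extend $r$ and $e$ by parallel transport along $\gamma(s)=\exp_x(sr)$. Then $\gamma(1-\alpha)=b$ and $\gamma(1)=a$. Since the Hessian is positive semidefinite,
$$\frac d{ds}\langle r+e,\nabla\psi(\gamma(s))\rangle\ge\tfrac12\|r\|^2_{\gamma(s)}-\tfrac12\|e\|^2_{\gamma(s)} .$$
At $b$ we have $\log_ba=\alpha r$ and $\log_by=-\alpha e$. Hence
$$\alpha\langle r+e,\nabla\psi(b)\rangle=\psi(a)-\psi(y)-\mathcal B(a,b)+\mathcal B(y,b).$$
Also, (H3) gives $\psi(y)\ge\psi(a^+)+\mathcal B(y,a^+)$.

Combining these relations and using $\alpha\le1$ yields
$$\eta\big(f(x)-f(u)+S\big)\le\frac{\psi(a)-\psi(a^+)}\alpha+\mathsf{Cost}-\mathsf{Gain}-\mathcal B(y,a^+),$$
where
$$\mathsf{Cost}=\frac12\int_0^{1-\alpha}\|e\|_{\gamma(s)}^2ds+\frac{\mathcal B(y,b)}\alpha,\qquad\mathsf{Gain}=\frac12\int_0^{1-\alpha}\|r\|_{\gamma(s)}^2ds+\frac{\mathcal B(a,b)}\alpha .$$

By (H1), $\mathsf{Gain}_t\ge|r_t|^2/2$. By (6), the potential terms sum to at most $D^2/2+\sum_t|r_t|^2/4$. In round $0$ we have $f_0(x_0)-f_0(u)+S_0\le GD$. Therefore
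$$\eta\sum_{t=0}^T\big(f_t(x_t)-f_t(u)+S_t\big)\le\eta GD+\frac{D^2}2+\sum_{t=1}^T\Big(\mathsf{Cost}_t-\tfrac12\mathsf{Gain}_t-\mathcal B(y_t,a_{t+1})\Big).\tag{8}$$
The segment $\gamma$ lies in $\mathcal K$, so (H4) gives $\mathsf{Cost}_t\le\zeta|e_t|^2/2$. Discarding the favorable terms proves the theorem. ∎

## Appendix D. Proof of Theorem 4

Rescale the metric so that $\kappa=-1$, and rescale $\eta$ accordingly. The iterates and the quantities $\eta\Lambda$, $D^2/\eta$ and $\eta\widehat V_T$ are unchanged. Now $\Lambda=L+G$. We keep the notation of Appendix C. The symbols $\lesssim$ and $\asymp$ hide only absolute constants.

### D.1 The distorted part of a tangent vector

We recall the standard structure of a symmetric Hadamard manifold [25]. At a point $x$, the Lie algebra of the transvection group splits as $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak p$ is the tangent space. A Euclidean factor is an abelian summand of $\mathfrak p$.

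The metric extends to an inner product on $\mathfrak g$ with $\mathfrak k\perp\mathfrak p$. For $X\in\mathfrak p$, the operator $\mathrm{ad}_X$ is symmetric and exchanges the two summands. The curvature tensor is parallel, and $\langle R(X,Y)Y,X\rangle=-|[X,Y]|^2$. The curvature bound therefore gives
$$\|\mathrm{ad}_X\|_{\rm op}\le|X|\qquad(X\in\mathfrak p).\tag{9}$$

Let $U=\log_xu$ and $A=(\mathrm{ad}_U^2|_{\mathfrak p})^{1/2}$. The Jacobi equation gives $\mathrm{Hess}\,\psi(x)=A\coth A$. Define the seminorm
$$q_x(v)^2=\int_0^1|(I-\cos\tau A)v|^2\,\frac{d\tau}{\tau^2}.$$
Write $v_\lambda$ for the component of $v$ in the $\lambda$-eigenspace of $A$. Since
$$\lambda\int_0^\lambda(1-\cos z)^2z^{-2}dz\asymp\min(\lambda,\lambda^4),$$
we have
$$q_x(v)^2\asymp\sum_\lambda\min(\lambda,\lambda^4)|v_\lambda|^2,\qquad\|v\|_x\asymp|v|+q_x(v).\tag{10}$$
Finally, put $\ell(x,y)=\|\log_xy\|_x$.

**Lemma 2.** *Let $x,y,z$ have pairwise distances at most $1$, and let $v$ be tangent at $x$. Put $r=\log_xy$, and transport it along $\gamma(s)=\exp_x(sr)$. Then:*

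1. *$\|r\|_{\gamma(s)}\asymp\|r\|_x$ for $|s|\le1$. In particular, $\ell(x,y)\asymp\ell(y,x)$ and $\mathcal B(y,x)\asymp\ell(x,y)^2$.*
2. *$|q_y(\Gamma_x^yv)-q_x(v)|\lesssim|v|\,\ell(x,y)$.*
3. *$\ell(x,y)\lesssim\ell(x,z)+\ell(z,y)$.*

*Proof.* Identify the tangent spaces along $\gamma$ by parallel transport, which preserves curvature. Then $U(s)=\log_{\gamma(s)}u$ satisfies $U'=-(A\coth A)r$.

In the complexification of $\mathfrak g$, put $X_\tau=e^{i\tau\,\mathrm{ad}_U}v$. Its real part is $(\cos\tau A)v$. Duhamel's formula gives
$$\partial_sX_\tau=i[\Theta_\tau,X_\tau],\qquad\Theta_\tau=\int_0^\tau e^{i\tau'\mathrm{ad}_U}U'\,d\tau' .$$
The map $e^{i\tau\,\mathrm{ad}_U}$ is a unitary automorphism. By (9), $|\partial_sX_\tau|\le|v||\Theta_\tau|$. The spectral theorem gives
$$|\Theta_\tau|^2\le\sum_\lambda\min(\tau^2,4/\lambda^2)\,(\lambda\coth\lambda)^2|r_\lambda|^2 .$$
Using $\lambda\coth\lambda\le1+\lambda$, we get
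$$\int_0^1|\Theta_\tau|^2\frac{d\tau}{\tau^2}\le\sum_\lambda\min(1,4/\lambda)(\lambda\coth\lambda)^2|r_\lambda|^2\le5\|r\|_{\gamma(s)}^2 .$$
Minkowski's inequality now shows that, for almost every $s$,
$$\Big|\frac d{ds}q_{\gamma(s)}(v)\Big|\le\sqrt5\,|v|\,\|r\|_{\gamma(s)}.\tag{11}$$
Take $v=r$. Since $|r|\le1$, part 1 follows from (10) and Grönwall's inequality. Integrating (11) then proves part 2.

For part 3, let $\varphi=\psi+\psi\circ s_z-2\psi(z)$. This function is nonnegative, because $z$ is the midpoint of any point and its reflection. By part 1, $\varphi(x)\lesssim\ell(z,x)^2$ and $\varphi(y)\lesssim\ell(z,y)^2$.

Let $m$ be the midpoint of $x$ and $y$. Part 1 and the convexity of $\psi\circ s_z$ give
$$\ell(x,y)^2\asymp\psi(x)+\psi(y)-2\psi(m)\le\varphi(x)+\varphi(y)-2\varphi(m)\le\varphi(x)+\varphi(y).\qquad∎$$

### D.2 Convexity pays for distortion

**Lemma 3.** *Let $f$ satisfy Assumption 3 and let $x,u\in\mathcal K$. Put $g=\nabla f(x)$ and $S=f(u)-f(x)-\langle g,\log_xu\rangle$. Then $q_x(g)^2\lesssim\Lambda S$.*

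*Proof.* Let $\gamma(s)=e^{sU}x$ be the geodesic from $x$ to $u$. Let $p(s)\in\mathfrak p$ be $\nabla f(\gamma(s))$ transported back to $x$, and put $k=(f\circ\gamma)''\ge0$. The Hessian bounds and Taylor's formula give
$$|p'|^2\le Lk,\qquad\int_0^{1/2}k\le2\int_0^1(1-s)k(s)\,ds=2S.\tag{12}$$

We apply convexity along a nearby geodesic. Take $W$ in the range of $A$ with $|W|\le1/4$, and set
$$Z=\sum_{\lambda>0}Z_\lambda,\qquad Z_\lambda=W_\lambda+\lambda^{-1}[U,W_\lambda].$$
Then $[U,Z_\lambda]=\lambda Z_\lambda$, so
$$e^{-\tau Z}\gamma(s)=e^{sU}e^{-\tau Z(s)}x,\qquad Z(s)=\sum_\lambda e^{-s\lambda}Z_\lambda .$$
The $\mathfrak p$-part of $Z(s)$ is $W(s)=e^{-sA}W$. Its $\mathfrak k$-part $Y(s)$ has the same norm.

For fixed $s\in[0,1]$, the curve $\tau\mapsto e^{-\tau Z}\gamma(s)$ is an orbit of a one-parameter group of isometries. Its speed is constantly $|W(s)|\le|W|$, so it stays in $\mathcal K^+$ for $0\le\tau\le1$. By (9), its covariant acceleration has constant norm $|[Y(s),W(s)]|\le|W|^2$.

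The second derivative of $f$ along this curve is therefore at most $\Lambda|W|^2$ in absolute value. Hence
$$\big|f(e^{-Z}\gamma(s))-f(\gamma(s))+\langle p(s),e^{-sA}W\rangle\big|\le\tfrac\Lambda2|W|^2.\tag{13}$$

The curve $s\mapsto e^{-Z}\gamma(s)$ is a geodesic, so $f$ is convex along it. Fix $s\le1/4$, and put
$$\Delta(s)=f(\gamma(0))-2f(\gamma(s))+f(\gamma(2s)),\qquad\varepsilon(s)=2|p(s)-g|+|p(2s)-g| .$$
Midpoint convexity at the parameters $0,s,2s$, together with (13), gives
$$\langle(I-e^{-sA})^2g,W\rangle\le\Delta(s)+\varepsilon(s)|W|+2\Lambda|W|^2 .$$
Choose $W$ in the direction of $h=(I-e^{-sA})^2g$, with norm $(|h|-\varepsilon(s))_+/(4\Lambda)$. This norm is at most $1/4$, because $|h|\le G$. We obtain
$$|(I-e^{-sA})^2g|\le\varepsilon(s)+\sqrt{8\Lambda\Delta(s)}.\tag{14}$$

We square (14) and integrate against $ds/s^2$ over $(0,1/4]$. Hardy's inequality and (12) give
$$\int_0^{1/4}\varepsilon(s)^2\frac{ds}{s^2}\lesssim\int_0^{1/2}|p'|^2\le2LS .$$
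Since $\Delta(s)\le\int_0^{2s}\tau k(\tau)d\tau$, Fubini's theorem gives
$$\int_0^{1/4}\Delta(s)\frac{ds}{s^2}\le2\int_0^{1/2}k\le4S .$$
For the left side of (14), we have
$$\int_0^{1/4}(1-e^{-s\lambda})^4\frac{ds}{s^2}\asymp\min(\lambda,\lambda^4).$$
The lemma now follows from (10). ∎

### D.3 Completion of the proof

Put $\theta=\eta\Lambda\le c$. Testing (2) with $z=a_t$ gives $|r_t|\le\eta G\le\theta$. Also $|e_t|\le2\theta$. Thus $a_t,x_t,y_t,a_{t+1},x_{t+1}$ all lie within $3\theta$ of $b_t$, and Lemma 2 applies to these points. Define
$$R_t=\|r_t\|_{x_t},\qquad E_t=\|e_t\|_{x_t},\qquad N_t=\ell(a_{t+1},y_t).$$

By Lemma 2 and (10), the transport of $e_t$ to any point between $x_t$ and $a_t$ has Hessian norm $\lesssim E_t+\theta R_t$. It follows that
$$\mathsf{Cost}_t\lesssim E_t^2+\theta^2R_t^2,\qquad\mathsf{Gain}_t\gtrsim R_t^2,\qquad\mathcal B(y_t,a_{t+1})\gtrsim N_t^2 .$$
For small enough $c$, the last sum in (8) is therefore at most
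$$C_1\sum_{t=1}^TE_t^2-c_1\sum_{t=1}^T(R_t^2+N_t^2),\tag{15}$$
with absolute constants $C_1,c_1>0$.

To bound $E_t$, use (10) and split $q_{x_t}(e_t)$ between the two gradients. Lemma 2 moves the older gradient back to $x_{t-1}$, and Lemma 3 then applies to both. This gives
$$E_t^2\lesssim|e_t|^2+\theta\eta(S_t+S_{t-1})+\theta^2\ell(x_{t-1},x_t)^2 .$$
We have $\ell(x_0,x_1)\lesssim R_1$. Applying part 3 of Lemma 2 along the chain $x_t,b_t,y_t,a_{t+1},x_{t+1}$ gives
$$\ell(x_t,x_{t+1})\lesssim R_t+E_t+N_t+R_{t+1}.$$
Sum over $t$. For small $c$, the term $\theta^2\sum_tE_t^2$ is absorbed on the left. This leaves
$$\sum_{t=1}^TE_t^2\le C_2\Big(\eta^2\widehat V_T+\theta\eta\sum_{t=0}^TS_t+\theta^2\sum_{t=1}^T(R_t^2+N_t^2)\Big)$$
with an absolute constant $C_2$.

Decrease $c$ so that $C_1C_2c\le1$ and $C_1C_2c^2\le c_1$. Then (15) is at most $C_1C_2\eta^2\widehat V_T+\eta\sum_tS_t$. The slack terms cancel against the left side of (8). This proves the regret bound with $C=C_1C_2$.

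*Hyperbolic space.* Let $x\in\mathcal K$, and restrict $f_t$ to a totally geodesic plane through $x$ that is tangent to $\nabla f_t(x)$. In this plane take a circle through $x$ whose radius $\varrho$ satisfies $\cosh\varrho=3/2$. Since $\varrho<1$, the circle lies in $\mathcal K^+$. It has length $\pi\sqrt5$ and encloses area $\pi$.

By Gauss–Bonnet, parallel transport around the circle reverses every vector tangent to the plane. Smoothness then gives $2|\nabla f_t(x)|\le\pi\sqrt5L$. Hence $|\nabla f_t|\le4L$ on $\mathcal K$, and $|\nabla f_t|\le6L$ on $\mathcal K^+$. We may therefore take $G\le6L$, so that $\Lambda\le7L$. ∎
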